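\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\def\E{\mathrm{E}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\Pr{\mathrm{Pr}}
\def\cY{\mathcal{Y}}
\def\cP{\mathcal{P}}
\def\cH{\mathcal{H}}
\def\bK{{\bf K}}
\def\bJ{{\bf J}}
\def\bC{{\bf C}}
\def\bI{{\bf I}}
\def\TV{d_{\rm TV}}

\begin{document}

\begin{center}
\bf \large Case-control family survival analysis without a dependence model - conversion to a prospective sample at the optimal rate
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Summary}
In a case-control family study, families are reached through probands selected on disease status and age. Each model for such data has needed its own estimator and its own large sample theory. We show that the retrospective sampling can be removed once, for all models in which probands and relatives have the same marginal distribution. A randomized transformation, using no dependence model and no external incidence rates, turns $n$ case-control families into $cn$ families whose joint law approaches, in total variation, that of a random sample from the population. Every method for prospective family data can then be applied with its asymptotic guarantees intact. For frequency-matched designs, and for smooth designs with exact ages, we find the largest possible $c$. With $m$ exchangeable relatives per proband, ignorance of the incidence reduces $c$ by a factor no smaller than $m(1-\rho)/(m+1)$, where $\rho$ is the largest correlation between two relatives, and this factor is attained. Individually matched studies with censoring and age-restricted probands convert to a delayed-entry cohort of proportional size when the family data depend on the proband's age with H\"older exponent above $1/2$. Below $1/2$ this is false.

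\section*{Keywords}
Case-control study; Comparison of experiments; Correlated failure times; Family study; Frailty model; Perfect simulation

\section{Introduction}
Random sampling is an expensive way to find families affected by a rare disease. The population-based case-control family study finds them through probands. Affected and unaffected persons are sampled, usually with matching on age, and disease histories and risk factors are collected on their relatives. Hopper (2003) proposed this design as a general pattern for epidemiological research. Its drawback is that the families are not a sample from the population, so the standard methods for clustered survival data do not apply.

The response has been to build new methods one model at a time. Shih and Chatterjee (2002) treated copula models, Hsu et al.\ (2004) the gamma frailty model, and Chatterjee et al.\ (2006) designs with genotyped probands. Gorfine, Zucker and Hsu (2009) supplied a large sample theory for shared frailty models with a parametric frailty distribution. A relative's hazard at age $t$ involves the baseline hazard up to the proband's age, which may exceed $t$, and they needed a two-stage estimator to deal with this. They left open the theory for probands whose ages are bounded away from zero. Gorfine et al.\ (2017) and Zucker and Gorfine (2019) dropped the dependence model and estimated the marginal survival function by kernel smoothing. The rate in the latter paper (Theorem 1 of the arXiv version) is $(nh)^{1/2}$ for bandwidth $h$. For a binary trait, Javaras et al.\ (2010) estimated the prevalence from the relatives of cases and controls.

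Behind these papers is a question about the design itself: is there anything that a prospective family study can do and a case-control family study of comparable size cannot? For unrelated individuals there is. Odds ratios survive case-control sampling (Prentice and Pyke, 1979), but prevalence does not. We show that for families, under the conditions given below, there is not. The retrospective study can be used to generate the prospective one, with vanishing deficiency in the sense of Le Cam (1986), and we determine the exact ratio of sample sizes. The statement covers all models, parameters and bounded losses at once. To our knowledge no such comparison has been made for this design.

The starting point is that the population distribution is the stationary law of the Markov chain that steps from a proband to one of her relatives. This idea underlies the two-state estimators of Javaras et al.\ (2010) and, in network sampling, of Salganik and Heckathorn (2004). Passing through a Gaussian experiment follows Nussbaum (1996) and Carter (2002), and related Gaussian constructions appear in the sample amplification of Axelrod et al.\ (2024). In Section 5 we use the redistribution principle of Efron (1967) and the perfect sampler of Lee et al.\ (2014), which builds on Asmussen et al.\ (1992), Murdoch and Green (1998) and Nacu and Peres (2005).

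Section 2 sets out the sampling model and Section 3 the conversion. Section 4 states its properties and the optimal rate. Section 5 treats individual matching and restricted proband ages. Section 6 evaluates the rate under a shared frailty, and Section 7 discusses the limits of the results. The proofs are in the Appendix.

\section{Notation and model formulation}
A member of the population is described by a pair $(Y,W)$. The \emph{outcome} $Y=(X,\delta)$ is the information on which probands are selected. For an affected person $\delta=1$ and $X$ is the age at onset. Otherwise $\delta=0$ and $X$ is the age at observation. The \emph{record} $W$ is everything else that is collected, such as the pedigree, the covariates and the relatives' censored ages at onset. It takes values in an arbitrary standard Borel space. When selection depends only on status and age group, as in frequency matching, $X$ is the age group and the exact age belongs to $W$. Write $P$ for the law of $(Y,W)$, $\pi$ for the law of $Y$, and $Q(\cdot|y)$ for the law of $W$ given $Y=y$.

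The study has $n_1$ case probands and $n_0$ control probands, with $n=n_0+n_1$ and $n_d/n\to a_d\in(0,1)$. The ages of the probands with status $d$ are i.i.d.\ with law $G_d$. The two lists of ages may be dependent, and under individual matching they coincide. Given the probands' outcomes, the records are independent with laws $Q(\cdot|y)$. Let $P_n^{\rm cc}$ be the law of the study. A \emph{cohort} of $N$ families has law $P^N$.

A \emph{conversion} of size $N$ is a Markov kernel $\Psi_n$, not depending on $P$, from the study data to $N$ pairs $(Y,W)$. Its \emph{error} on a model $\cP$ is
$$
\sup_{P\in\cP}\TV(P_n^{\rm cc}\Psi_n,\;P^N).
$$

Until Section 5, the outcome space $\cY$ is a finite disjoint union of \emph{pieces}. Each piece has a single status and is either a point or a compact interval of ages. Let $\nu$ be the probability measure that gives equal mass to the pieces and is uniform on the intervals. Densities are taken with respect to $\nu$, and $\pi$ also denotes the density of $Y$. The record contains the outcomes $Y_1,\ldots,Y_M$ of $M$ relatives, $1\le M\le m$. Let $\xi_W$ be their empirical distribution, so that $\xi_W\phi=M^{-1}\sum_j\phi(Y_j)$. Put $K\phi(y)=\E(\xi_W\phi\,|\,Y=y)$, and let $Y'$ be the outcome of a relative chosen at random from the $M$.

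We use the following assumptions, with constants $L$ and $\alpha\in(1/2,1]$.
\begin{enumerate}
\item $Y'$ has the same law as $Y$; that is, $\pi K=\pi$.
\item For ages $x,x'$ in the same piece, the Hellinger distance satisfies
$$d_H\{Q(\cdot|x,d),Q(\cdot|x',d)\}\le L|x-x'|^\alpha.$$
\item For each $j\le m$, the measure $\Pr\{M=j,(Y_1,\ldots,Y_j)\in\cdot\,|\,Y=y\}$ has a density $q_j(y;y_1,\ldots,y_j)$. On each product of pieces, $q_j$ and its partial derivatives up to order two are continuous and bounded by $L$. The density $\kappa(y,y')$ of $K$ is at least $1/L$.
\item The design $a_0G_0+a_1G_1$, viewed as a law on $\cY$, has a positive continuous density $\gamma$.
\end{enumerate}
Let $\cP(L)$ be the set of all $P$ that satisfy Assumptions 1--3. The design is fixed, but the conversion will not need to know it.

Assumption 1 is the only link between probands and relatives. It is automatic when $P$ describes a random person who has siblings and the relatives are her siblings, whatever the dependence, the censoring and the family sizes. Under frequency matching $\cY$ is finite, and Assumptions 2 and 3 reduce to a lower bound on the transition probabilities. With exact ages and follow-up ending at $\tau$, those who reach $\tau$ unaffected form a one-point piece, and Assumption 4 requires some controls from this piece. Individually matched studies have none, and they are covered in Section 5.

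\section{The proposed approach}
We describe the conversion as if we could \emph{request} a record at any outcome $y$ and receive a fresh draw from $Q(\cdot|y)$. In reality a request is answered by an unused family whose proband has the same status and nearly the same age. Lemma 1 shows that this makes no difference asymptotically, as long as the requests do not exceed the supply at any age.

If $\pi$ were known, we would draw $N$ outcomes from it and request a record at each. The supply permits $N\approx rn$, where
$$
r=\min_{y\in\cY}\gamma(y)/\pi(y).
$$
Since $\pi$ is the stationary law of $K$, it can be estimated. Drawing from the estimate does not work, however, because an error of order $n^{-1/2}$ is detectable in a sample of size $cn$. Instead we make the estimation error serve as part of the sampling error. We construct an estimator whose covariance is smaller than that of a cohort's empirical distribution, and add noise to make up the difference.

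Fix constants $c<c_1<c_2$ and let $N=\lfloor cn\rfloor$. One-point pieces are first stretched to intervals, as explained in Section 8.1. Cut $\cY$ into $k\asymp n^{2/5}$ intervals $B_1,\ldots,B_k$ of $\nu$-mass $1/k$, called cells, each within one piece. A request in cell $i$ is a request at a uniform point of $B_i$. From the answer we keep the row vector $\xi=(\xi_W(B_1),\ldots,\xi_W(B_k))$. Let $\cH$ be the space of row vectors with sum zero, and let $\Gamma(p)={\rm diag}(p)-p^Tp$. The procedure is as follows.
\begin{enumerate}
\item Make three batches of $n'=\lfloor n/(k\log n)\rfloor$ requests in every cell. Let $\check\bK$ and $\hat\bK$ be the stochastic matrices whose $i$th rows are the means of $\xi$ in cell $i$ in the first and second batch. Let $\hat p$ be the stationary vector of $\check\bK$, and let $\hat\bJ$ be the inverse of $v\mapsto v(\bI-\hat\bK)$ on $\cH$, extended by zero on $\cH^\perp$. Let $\hat\bC_i$ be the sample covariance matrix of $\xi$ in cell $i$ in the third batch.
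\item Let $D_i$ be the number of probands in $B_i$. Make $l_i=\lfloor(c_1/c_2)(D_i-nc_2\hat p_i)\rfloor$ further requests in cell $i$, with mean $\bar\xi_i$. With $w_i=N\hat p_i^2/l_i$, put
$$
\tilde p=\hat p+\Big(\sum_i\hat p_i\bar\xi_i-\hat p\Big)\hat\bJ,\qquad
\hat\Sigma=\hat\bJ^T\Big(\sum_iw_i\hat\bC_i\Big)\hat\bJ .
$$
\item Draw $\zeta\sim\mathcal N(0,\Gamma(\hat p)-\hat\Sigma)$. Turn $N\tilde p+\sqrt N\zeta$ into cell counts with total $N$, using the normal-to-multinomial kernel of Carter (2002).
\item List the corresponding $N$ cell labels in random order. Replace each by a uniform point of its cell, add a centered uniform shift whose range is one cell width, and reflect at the ends of the piece.
\item Request a record at each of these $N$ outcomes, and report the $N$ pairs.
\end{enumerate}
If a step is undefined, the output is arbitrary.

\section{Asymptotic properties}
For $\phi\in L^2(\nu)$ let $\sigma_\phi^2(y)=\Var(\xi_W\phi\,|\,Y=y)$. Define $c^*(P)$ as the supremum of the $c\in(0,r)$ such that
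\begin{equation}\label{eq:rate}
\int\frac{c\,\pi^2}{\gamma-c\pi}\,\sigma_\phi^2\,d\nu\;\le\;\int(\phi-K\phi)^2\pi\,d\nu\qquad\mbox{for all }\phi\in L^2(\nu).
\end{equation}
The left side increases with $c$. The inequality says that, once $cn$ families have been set aside for the output, the remaining ones determine $\pi$ at least as precisely as a cohort of size $cn$ would.

\begin{theo}
Suppose that Assumption 4 holds, and let $N=\lfloor cn\rfloor$.

(a) If $0<c<c_1<c_2<c_0$, the conversion of Section 3 has error tending to zero on $\{P\in\cP(L):c^*(P)\ge c_0\}$.

(b) Let $P\in\cP(L)$ and $c>c^*(P)$. Suppose that $\xi_W$ is nondegenerate given each $Y=y$, as is automatic when $\cY$ contains an interval. Then there are $P_n\in\cP(2L)$, with $P_n\to P$ in total variation and $\liminf c^*(P_n)\ge c^*(P)$, such that no conversion of size $N$ has error tending to zero on $\{P,P_n\}$.
\end{theo}

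Thus $c^*(P)$ is the exact rate at which case-control families can be exchanged for cohort families. To evaluate it, let $\rho$ be the supremum of ${\rm corr}\{\phi(Y),\phi(Y')\}$ over nonconstant $\phi$.

\begin{theo}
Under Assumptions 1--4, $\rho<1$ and $r(1-\rho)/2\le c^*(P)\le r$. If $M=m$ and $(Y,Y_1,\ldots,Y_m)$ is exchangeable, then
$$
c^*(P)\ge r\,\frac{m(1-\rho)}{m+1},
$$
with equality when $\gamma=\pi$.
\end{theo}

The factor $m/(m+1)$ reflects the loss of the proband's own outcome, and $1-\rho$ is the spectral gap of the chain. The rest of the record, however complicated, does not affect the rate. The next statement follows directly from the definition of total variation.

\begin{coro}
Under Theorem 1(a), or Theorem 3 below, the distribution of any statistic computed from the converted data differs by $o(1)$ from its distribution in a cohort of $N$ families, uniformly over the model and over all statistics. Limit laws, coverage probabilities, levels, powers and risks under bounded loss all carry over. If an estimator has asymptotic covariance $V/N$ in a cohort, it has asymptotic covariance $V/(cn)$ after conversion.
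\end{coro}

For example, the prospective theory for correlated gamma frailty (Parner, 1998), for general shared frailty (Gorfine et al., 2006), and for the marginal Cox model with unspecified dependence (Spiekerman and Lin, 1998) applies whenever the cohort satisfies the conditions of those papers.

The proof of Theorem 1(a) has four parts. Let $p_i=\pi(B_i)$.
\begin{description}
\item[Claim A.] The estimator $\hat p$ is uniformly consistent, and $\tilde p$ has negligible bias.
\item[Claim B.] The covariance of $\sqrt N\tilde p$ is strictly below $\Gamma(p)$, and the difference is estimated accurately.
\item[Claim C.] The outcomes of Step 4 are within $o(1)$ of an i.i.d.\ sample from $\pi$.
\item[Claim D.] The study has enough families to answer all requests.
\end{description}

\section{Extension to restricted sampling of probands}
Most studies recruit probands only within an age range $[s_0,s_1]$. For frequency-matched sibships, Theorem 1 covers this. Let $\cY$ consist of the strata that are sampled, and count a sibling outside these strata as having the proband's own outcome. Assumption 1 then persists by symmetry, and the cohort consists of the families of eligible persons.

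We now treat exact ages, including individual matching, without Assumptions 1--4. Let $T\in(0,\infty]$ be a person's age at onset, with law $F$, and let $T'$ be the age at onset of a designated relative. The laws $G_0,G_1$ are arbitrary continuous laws on $[s_0,s_1]$, where $s_0\ge0$. The record contains $X'=\min(T',C')$ and $\delta'=I(T'\le C')$. We assume the following.
\begin{description}
\item[R1.] $T$ and $T'$ have the same law. If $s_0>0$, the pair $(T,T')$ is exchangeable.
\item[R2.] Under $Q(\cdot|x,1)$ the age $T'$ has its conditional law given $T=x$, and under $Q(\cdot|x,0)$ its conditional law given $T>x$. In both cases $C'$ is independent of $T'$, and $\Pr(X'\ge s_1)\ge b>0$. The law of $C'$ may depend on $(x,d)$.
\item[R3.] $\Pr(T\in B\,|\,T>s_0)\le L\,G_1(B)$ for all Borel $B\subset[s_0,s_1]$.
\item[R4.] $d_H\{Q(\cdot|x,d),Q(\cdot|x',d)\}\le L|G_d(x)-G_d(x')|^\alpha$.
\end{description}
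The target $P$ is now the \emph{delayed-entry cohort}. Draw $T$ given $T>s_0$ and an independent examination age $A\sim G_0$. Set $Y=(\min(T,A),I(T\le A))$ and draw $W$ from $Q(\cdot|Y)$. When censoring does not depend on the proband's outcome, this is an ordinary prospective sample of persons unaffected at $s_0$, together with their families. For $s_0=0$ there is no delayed entry.

Each output family is produced in three steps.
\begin{enumerate}
\item Take $A$ to be the age of the next control on the list. Let a state $u\in(s_0,A]$ stand for the outcome $(u,1)$, and let $u=\infty$ stand for $(A,0)$.
\item To \emph{move} from $u$, combine several records requested at its outcome into one uncensored draw $U'$ of $T'$, with values above $A$ recorded as $\infty$. Go to $U'$ if $U'>s_0$, and otherwise stay at $u$.
\item Use such moves to obtain an exact draw from the stationary law, and request a record at the resulting outcome.
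\end{enumerate}
Section 8.5 gives the details.

\begin{theo}
Let $\alpha\in(1/2,1]$. There is a $c>0$, depending only on $b,L,a_0,a_1$, such that this conversion, with $N=\lfloor cn\rfloor$, has error $O(n^{1/2-\alpha}\log^6n)$, uniformly over all populations and designs satisfying R1--R4.
\end{theo}

\begin{theo}
Let $0<\alpha<1/2$, $[s_0,s_1]=[0,1]$, $L=1$ and $b=1/2$, and let $G_0$ and $G_1$ be uniform. For every $c>0$, the smallest error of a conversion of size $\lfloor cn\rfloor$ on the model R1--R4 tends to one.
\end{theo}

The same threshold $1/2$ appears in the asymptotic equivalence of classical nonparametric experiments (Nussbaum, 1996; Brown and Zhang, 1998).

The delayed entry in Theorem 3 cannot be removed. Mix the population with families in which both $T$ and $T'$ are below $s_0$. This changes neither R1--R4 nor the law of the study, but it moves $F(s_0)$ arbitrarily close to one.

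The converted index persons form an ordinary right-censored sample. Their Kaplan--Meier curve therefore estimates $\Pr(T>t\,|\,T>s_0)$ at rate $\sqrt n$ wherever $G_0(t)<1$, whether or not relatives are dependent.

\section{Example - shared frailty}
Suppose that, given a family frailty $\omega$, the members have independent hazards $\omega\lambda_0(t)\exp(\beta^TZ)$, with cumulative baseline hazard $\Lambda_0$. Let the covariates be bounded, independent of $\omega$ and exchangeable within families. Let $\E\omega^3<\infty$, and let censoring be independent of everything else. Then $Q(\cdot|x,d)$ is a mixture over $(\omega,Z)$ whose weights are tilted by $V^d\exp\{-V\Lambda_0(x)\}$, where $V=\omega\exp(\beta^TZ)$. These weights form an exponential family in $\Lambda_0(x)$ with bounded Fisher information. Since $d\Lambda_0$ is at most a constant times $dF$ on $[0,s_1]$, R3 implies R4, with $\alpha=1$ and a larger constant, in a matched study. No parametric form for the frailty is needed. Nor do we need $\int_0d\Lambda_0/G_1<\infty$. That condition follows from Appendix Assumption 7 in the arXiv version of Gorfine et al.\ (2009), and it fails when $G_1$ is proportional to $F$ near zero.

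Now drop the covariates, and let the censoring ages be i.i.d.\ and at most $\tau$. For any frailty distribution with finite variance,
\begin{equation}\label{eq:rho}
\rho\le\log\frac{\E\omega}{\E(\omega\,|\,T>\tau)},
\end{equation}
as shown in Section 8.4. For gamma frailty with mean one and variance $\theta$, the bound is $\log\{1+\theta\Lambda_0(\tau)\}$. The breast cancer estimates in the arXiv version of Gorfine et al.\ (2009) are $\theta=0.952$ and $\Lambda_0(70)=0.091$. Taken as illustrative values, they give $\rho<0.084$. If equal numbers of cases and controls are drawn at random from the affected and the unaffected, then $r\ge1/2$. With two siblings per proband, Theorem 2 gives $c^*>0.30$. The cohort obtained thus contains over 90\% as many persons as there are relatives of controls in the study.

The reverse comparison is very different. Suppose that the law of a covariate can vary among cases while everything else stays fixed. On average, a cohort family carries only a fraction $\Pr(\delta=1)$ of the information on this law that a case family carries. By the two-point argument of Section 8.4, a cohort needs asymptotically at least $a_1n/\Pr(\delta=1)$ families to reproduce the study.

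\section{Discussion}
When probands and relatives share a marginal distribution, a case-control family study can do whatever a prospective study of proportional size can do. For a rare disease the reverse requires a far larger cohort. This gives the design a justification that does not depend on a model or a parameter.

The results have limits. Equality of the marginal distributions is essential. It can fail across generations, and a correctly specified frailty model does not need it, because such a model lets the relatives' covariates have a different distribution. The conversion is randomized and protects every parameter at once, so an estimator designed for one parameter can be more efficient. This is especially so for covariate effects, on which the surplus of cases is informative. The constant in Theorem 3 is not claimed to be optimal, and the case $\alpha=1/2$ is not settled. All results are asymptotic, and we have not studied finite sample performance.

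\section{Appendix: Asymptotic theory}

\subsection{Assumptions and background}
We use $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $d_H^2/2\le\TV\le d_H$. The affinity is $1-d_H^2/2$. The letter $C$ denotes constants that depend only on the fixed quantities in the theorem being proved, and all order symbols are uniform over the model. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. Three known facts are used.
\begin{description}
\item[F1.] (Carter, 2002, Theorem 1; see also Ouimet, 2021.) For probability vectors $p$ of length $k$ with $\max p_i/\min p_i\le R$, there is a Markov kernel, free of $p$, that maps $\mathcal N(Np,N\Gamma(p))$ to within $C_Rk\log k/\sqrt N$ of the multinomial $(N,p)$ law in total variation.
\item[F2.] (Nacu and Peres, 2005, Theorem 1.) For each $\eta>0$ there is an algorithm that turns independent tosses of a coin with unknown heads probability $z\in[0,1/2-\eta]$ into one toss with heads probability $2z$. The number of tosses used has an exponential tail, uniformly in $z$.
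\item[F3.] If $\Sigma_1,\Sigma_2\ge\lambda\bI$, then $\TV\{\mathcal N(0,\Sigma_1),\mathcal N(\mu,\Sigma_2)\}\le C_\lambda(|\mu|+\|\Sigma_1-\Sigma_2\|_F)$ in every dimension. This follows from Pinsker's inequality.
\end{description}

By Assumptions 1 and 3, $\kappa$ and $\pi$ lie in $[1/L,C]$ and have bounded derivatives up to order two. If $\int\phi\pi\,d\nu=0$, then
$$
\langle\phi,\phi-K\phi\rangle_\pi=\tfrac12\E\{\phi(Y)-\phi(Y')\}^2\ge\|\phi\|_\pi^2/(2L).
$$
Hence, for such $\phi$,
\begin{equation}\label{eq:gap}
\|\phi-K\phi\|_\pi\ge(1-\rho)\|\phi\|_\pi,\qquad 1-\rho\ge1/(2L).
\end{equation}

For Theorem 1(a) we replace each one-point piece by an interval on which $Q$ is constant. Each proband in that piece receives an independent uniform position, and the mass that $\xi_W$ puts on the point is spread uniformly over the interval. The positions are discarded at the end. This preserves the bounds on $\kappa$ and $\pi$, and Section 8.3 uses nothing else about $\xi_W$ except that it is a probability measure. It also preserves (\ref{eq:rate}). Indeed, write $\phi=\phi_0+\phi_1$, where $\phi_0$ is constant on each new interval and $\phi_1$ has mean zero on each of them and vanishes elsewhere. Then $\xi_W\phi_1=0$, and $\phi_1$ is orthogonal to $\phi_0-K\phi_0$. We may therefore assume that $G_0$ and $G_1$ are continuous. Since $\gamma$ is bounded below, Assumption 2 gives the inequality of R4 within each piece, with another constant.

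\subsection{Technical preliminaries}
Consider a randomized procedure that reads the probands' outcomes and then makes requests sequentially. In its \emph{ideal run}, a request at $y$ is answered by a fresh draw from $Q(\cdot|y)$. Cut each piece of status $d$ into intervals, called \emph{slots}, with $G_d$-mass between $n^{-1}\log^5n$ and $2n^{-1}\log^5n$.

\begin{lem}
Assume that $G_0,G_1$ are continuous and that R4 holds within each piece. Fix $\eta\in(0,1)$. Suppose that in the ideal run, with probability at least $1-\epsilon_n$, every slot $S$ of status $d$ receives at most $(1-\eta)n_dG_d(S)$ requests, for $d=0,1$. Then the procedure can be run on the study data so that its output is within $\epsilon_n+O(n^{1/2-\alpha}\log^6n)$ of the ideal output in total variation.
\end{lem}

\noindent{\bf Proof:} Let $\ell=\lceil\log^6n\rceil$. Using the ordered ages, cut each piece into intervals, called blocks, that contain between $\ell$ and $2\ell$ probands. Answer a request with the record of an unused proband in its block, and abort if none is left.

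Apply Chernoff's bound to each union of consecutive slots, and note that a slot has expected count $o(\ell)$. It follows that, with probability $1-O(n^{-1})$, every interval $B$ within a piece contains $n_dG_d(B)$ probands up to an error of $(\eta/4)\max\{n_dG_d(B),\ell\}$. On this event, a block $B$ with $j$ probands has $n_dG_d(B)\le j/(1-\eta/4)$. Under the hypothesis of the lemma it receives at most $(1-\eta)\{n_dG_d(B)+o(\ell)\}\le j$ requests. Imposing the same abort rule on the ideal run thus changes its law by at most $\epsilon_n+O(n^{-1})$.

Condition on ages in the above event. Given the past, an unused record has law $Q(\cdot|y^\dagger)$, where $y^\dagger$ is its proband's outcome. The real and ideal answers to a request are therefore at Hellinger distance at most $h=L(C\ell/n)^\alpha$. At most $n$ requests are answered, so by backward induction the two runs have affinity at least $(1-h^2/2)^n$. Their total variation distance is at most $\sqrt n\,h$. $\Box$

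\begin{lem}
Let $V_1,V_2,\ldots$ be finitely many independent centered vectors in a Euclidean space, with $|V_i|\le R$. Let $\zeta$ be an independent centered normal vector with covariance at least $\lambda\bI$. The total variation distance between $\sum V_i+\zeta$ and the centered normal law with the same covariance is at most $C_\lambda\sum_i(R\|\Cov V_i\|_F+R^4)$.
\end{lem}

\noindent{\bf Proof:} For a Borel set $B$, let $\psi(x)=\Pr(x+\zeta\in B)$. We can write $\psi(x)=\E\chi(x+\sqrt\lambda Z)$, with $Z$ standard normal and $0\le\chi\le1$. The $j$th derivative of $\psi$ is $\lambda^{-j/2}\E\{\chi(x+\sqrt\lambda Z)H_j(Z)\}$, where $H_j$ is the Hermite tensor. Since $\E\langle T,H_j(Z)\rangle^2=j!\|T\|_F^2$ for a symmetric tensor $T$, this derivative has Frobenius norm at most $(j!)^{1/2}\lambda^{-j/2}$.

Following Lindeberg, replace the $V_i$ one at a time by normal vectors with the same covariances, and expand $\psi$ to third order. The terms of order at most two cancel, and each remainder is at most $C_\lambda R^4$. The third-order term is at most $C_\lambda\|\E V_i^{\otimes3}\|_F$. If $V_i^*$ is an independent copy of $V_i$, then
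$$
\|\E V_i^{\otimes3}\|_F^2=\E\langle V_i,V_i^*\rangle^3\le R^2\E\langle V_i,V_i^*\rangle^2=R^2\|\Cov V_i\|_F^2 .\qquad\Box
$$

\subsection{Attaining the rate: proof of Theorem 1(a)}
We analyze the ideal run. For row vectors put $\|v\|=\sqrt k\,|v|$. Let $\bK$ be the matrix whose $i$th row is the mean of $\xi$ for a request in cell $i$, and let $\bC_i$ be the corresponding covariance matrix. The entries of $\bK$ lie in $[1/(Lk),C/k]$. Since $n'/k\asymp n^{1/5}/\log n$, Chernoff's bound shows that, with probability tending to one, all entries of $\check\bK$ and $\hat\bK$ are within a factor two of those of $\bK$. We work on this event.

Both matrices then contract the $\ell_1$ norm on $\cH$ by the factor $1-1/(2L)$. They also satisfy $\|v\check\bK\|,\|v\hat\bK\|\le C|v|_1$, while $|v|_1\le\|v\|$. By the Neumann series, $\hat\bJ$ and the inverse of $\bI-\check\bK$ on $\cH$ have bounded operator norm. Write $\E_*$ and $\Cov_*$ for moments conditional on the ages and on Step 1.

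\medskip\noindent{\bf Claim A:} $\max_ik|\hat p_i-p_i|=o_P(1)$ and $\|\E_*\tilde p-p\|=o_P(n^{-1/2})$.

\noindent{\bf Proof:} Let $e=p(\bI-\bK)$. Stationarity of $\pi$ gives
$$
e_j=\sum_i\int_{B_i}\{\pi(y)-kp_i\}\{K(y,B_j)-\bK_{ij}\}\,\nu(dy)=O(k^{-3}),
$$
so $\|e\|=O(k^{-2})$. The rows of $\hat\bK$ are independent and $|\xi|\le1$. Hence, for fixed $v$,
\begin{equation}\label{eq:pilot}
\E\|v(\hat\bK-\bK)\|^2\le\|v\|^2/n',\qquad \E\|\hat\bK-\bK\|_F^2\le k/n'\to0,
\end{equation}
and the same holds for $\check\bK$. From $(\hat p-p)(\bI-\check\bK)=p(\check\bK-\bK)-e$ we obtain $\|\hat p-p\|=O_P(n'^{-1/2})$. Therefore $\max_ik|\hat p_i-p_i|\le\sqrt k\|\hat p-p\|=o_P(1)$.

Next, $\E_*\tilde p=\hat p-\hat p(\bI-\bK)\hat\bJ$, which rearranges to
$$
\E_*\tilde p-p=-\{(\hat p-p)(\hat\bK-\bK)+e\}\hat\bJ .
$$
Since $\hat p$ and $\hat\bK$ are independent, (\ref{eq:pilot}) shows that this has norm $O_P(1/n'+k^{-2})=O_P(n^{-3/5}\log n)$. $\Box$

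\medskip
Because $c_0\le c^*(P)\le r$, we have $\gamma-c_2\pi\ge(1-c_2/c_0)\gamma$. Also $D_i=\{1+o_P(1)\}n\int_{B_i}\gamma\,d\nu$ uniformly in $i$. With Claim A this gives, uniformly over $i$ and over $y\in B_i$,
\begin{equation}\label{eq:weights}
\frac{kl_i}{n}=\frac{c_1}{c_2}(\gamma-c_2\pi)(y)\{1+o_P(1)\},\qquad
kw_i=\frac{c}{c_1}\,\frac{c_2\pi^2}{\gamma-c_2\pi}(y)\{1+o_P(1)\}.
\end{equation}
Put $\Sigma=N\Cov_*\tilde p=\hat\bJ^T(\sum_iw_i\bC_i)\hat\bJ$.

\medskip\noindent{\bf Claim B:} $\Sigma\le\{c/c_1+o_P(1)\}\Gamma(p)$, and $k\|\hat\Sigma-\Sigma\|_F+k\|\Gamma(\hat p)-\Gamma(p)\|_F=o_P(1)$.

\noindent{\bf Proof:} Identify column vectors with step functions. The quadratic forms of $\Sigma$ and $\Gamma(p)$ are unchanged when a constant is added to the argument. Up to a constant, every column vector is $f=(\bI-\hat\bK)\phi$ with $\int\phi\pi\,d\nu=0$. For $v\in\cH$ we have $v\hat\bJ f=v\phi$, so $f^T\Sigma f=\sum_iw_i\phi^T\bC_i\phi$. The function $K\phi$ is Lipschitz on each piece with constant $C\|\phi\|_\pi$. Decomposing the variance over the position of the request gives
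$$
\phi^T\bC_i\phi=k\int_{B_i}\sigma_\phi^2\,d\nu+O(k^{-2})\|\phi\|_\pi^2 .
$$
By (\ref{eq:weights}), by (\ref{eq:rate}) at $c_2$, and by (\ref{eq:gap}),
$$
f^T\Sigma f\le\{c/c_1+o_P(1)\}\,\|\phi-K\phi\|_\pi^2 ,
$$
uniformly in $\phi$. On the other side, $f^T\Gamma(p)f=\Var_\pi f$. The vector $\bK\phi$ consists of the cell averages of $K\phi$, so
$$
\|f-(\phi-K\phi)\|_\pi\le C(k^{-1}+\|\hat\bK-\bK\|_F)\|\phi\|_\pi .
$$
The function $\phi-K\phi$ has $\pi$-mean zero. Thus (\ref{eq:gap}) and (\ref{eq:pilot}) give $\Var_\pi f=\{1+o_P(1)\}\|\phi-K\phi\|_\pi^2$, and the first assertion follows.

The $\hat\bC_i$ are unbiased and independent of each other and of the $w_i$, with $\E\|\hat\bC_i-\bC_i\|_F^2\le C/n'$. Since $\max_iw_i=O_P(1/k)$, we get $k\|\hat\Sigma-\Sigma\|_F=O_P\{(k/n')^{1/2}\}$. Finally, $k\|\Gamma(\hat p)-\Gamma(p)\|_F\le3k|\hat p-p|$, which is of the same order. $\Box$

\medskip\noindent{\bf Claim C:} The law of the outcomes in Step 4 is within $o(1)$ of $\pi^N$.

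\noindent{\bf Proof:} Work on $\cH$ with the norm $\|\cdot\|$, in which covariance matrices are multiplied by $k$. There $k\Gamma(p)\ge(k\min p_i)\bI\ge\bI/L$. By Claim B, with probability tending to one, both $k\{\Gamma(p)-\Sigma\}$ and $k\{\Gamma(\hat p)-\hat\Sigma\}$ exceed $\lambda\bI$ for a fixed $\lambda>0$. Condition on the ages and Step 1. By F3 and Claims A and B, at a cost of $o_P(1)$ in total variation we may remove the bias of $\tilde p$ and give $\zeta$ the covariance $\Gamma(p)-\Sigma$.

Now $\sqrt N(\tilde p-\E_*\tilde p)$ is a sum of $O_P(n)$ independent vectors $\sqrt N(\hat p_i/l_i)(\xi-\E_*\xi)\hat\bJ$. With probability tending to one, each has norm at most $C(k/n)^{1/2}$. Since $\phi^T\bC_i\phi\le\sum_j\bK_{ij}\phi_j^2\le C|\phi|^2/k$, each has covariance of operator norm at most $C/n$, and so of Frobenius norm at most $C\sqrt k/n$. The bound of Lemma 2 is then $C(k/\sqrt n+k^2/n)\to0$. Hence $N\tilde p+\sqrt N\zeta$ is within $o(1)$ of $\mathcal N(Np,N\Gamma(p))$. By F1, the labels in Step 4 are within $o(1)$ of an i.i.d.\ sample from $p$.

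Applied to a label with law $p$, Step 4 produces the density that interpolates the values $kp_i$ linearly between cell midpoints and is constant on the half cells at the ends of each piece. This density differs from $\pi$ by $O(k^{-1})$ on those half cells and by $O(k^{-2})$ elsewhere. The squared Hellinger distance is $O(k^{-3})$, and $Nk^{-3}\to0$. $\Box$

\medskip\noindent{\bf Claim D:} The hypothesis of Lemma 1 holds with $\epsilon_n\to0$.

\noindent{\bf Proof:} Fix a slot $S$. Step 1 makes $O(n\nu(S)/\log n)$ requests in $S$ on average. By (\ref{eq:weights}), Step 2 makes $\{1+o_P(1)\}n\int_S(c_1\gamma/c_2-c_1\pi)\,d\nu$ on average, given the $l_i$. By Claim C, the requests of Step 5 may be replaced by an i.i.d.\ sample from $\pi$, which puts at most $cn\int_S\pi\,d\nu$ in $S$ on average. The total is at most $\{c_1/c_2+o_P(1)\}n_dG_d(S)$. Each of the three counts is a sum of independent indicators with mean $O(\log^5n)$. Chernoff's bound and a union bound over the slots prove the claim for any $\eta<1-c_1/c_2$. $\Box$

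\medskip
By Claim C, the ideal output is within $o(1)$ of $P^N$. Claim D and Lemma 1 complete the proof of Theorem 1(a).

\subsection{Optimality and value of the rate}
\noindent{\bf Proof of Theorem 1(b):} Output families can be discarded, so we may lower $c$ slightly and assume that $c\ne r$. For smooth functions $\phi$ and $g$ on $\cY$, put
$$
u(y,w)=g(y)\{\xi_w\phi-K\phi(y)\},\qquad Q_t(dw|y)=\{1+tu(y,w)\}Q(dw|y).
$$
Let $K_t$ be the resulting kernel, $\pi_t$ its stationary law, and $P_t$ the joint law formed from $\pi_t$ and $Q_t$. The function $u$ is bounded and twice continuously differentiable in the outcomes, so $P_t\in\cP(2L)$ for small $t$. We have $(\pi_t-\pi)(I-K)=\pi_t(K_t-K)$. The operator $I-K$ has a bounded inverse, in the supremum norm, on densities of total mass zero, because $1/L\le\kappa\le C$. Therefore $\pi_t=\pi\{1+th+O(t^2)\}$ uniformly, with $h$ bounded. Differentiating $\E_t\phi(Y)=\E_t\xi_W\phi$ at zero gives
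\begin{equation}\label{eq:score}
\langle h,\phi-K\phi\rangle_\pi=\int g\sigma_\phi^2\pi\,d\nu .
\end{equation}

Take $P_n=P_t$ with $t=n^{-1/2}$. Under this perturbation, conditional variances increase by at most a factor $1+O(t)$. By (\ref{eq:gap}), the right side of (\ref{eq:rate}) changes by a factor $1+O(t)$, uniformly in the test function. It follows that $\liminf c^*(P_n)\ge c^*(P)$.

Expanding the square root shows that the affinity of the two study laws tends to $\exp(-I_1/8)$, and that of the two cohort laws to $\exp(-cI_0/8)$, where
$$
I_1=\int g^2\sigma_\phi^2\gamma\,d\nu,\qquad I_0=\int g^2\sigma_\phi^2\pi\,d\nu+\|h\|_\pi^2 .
$$
A Markov kernel cannot decrease an affinity. So it suffices to choose $\phi$ and $g$ with $cI_0>I_1$.

If $c>r$, choose $y_0$ with $\gamma(y_0)<c\pi(y_0)$ and, by nondegeneracy, a smooth $\phi$ with $\sigma_\phi(y_0)>0$. A bump function $g$ near $y_0$ gives $cI_0>I_1$.

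If $c<r$, then (\ref{eq:rate}) fails for some $\phi$, which we may take to be smooth because both sides are continuous on $L^2(\nu)$. Thus $cJ>\|\phi-K\phi\|_\pi^2>0$, where $J=\int\pi^2\sigma_\phi^2/(\gamma-c\pi)\,d\nu$. By (\ref{eq:score}) and the Cauchy--Schwarz inequality,
$$
cI_0-I_1\ge c\,\frac{(\int g\sigma_\phi^2\pi\,d\nu)^2}{\|\phi-K\phi\|_\pi^2}-\int g^2\sigma_\phi^2(\gamma-c\pi)\,d\nu .
$$
At $g=\pi/(\gamma-c\pi)$ the right side is $cJ^2/\|\phi-K\phi\|_\pi^2-J>0$. It remains positive for a smooth uniform approximation to this $g$. $\Box$

\medskip\noindent{\bf Proof of Theorem 2:} The bound $\rho<1$ is in (\ref{eq:gap}). Let $\phi$ have $\pi$-mean zero and put $f=\phi-K\phi$. Let $R$ be the smallest constant with $\int\sigma_\phi^2\pi\,d\nu\le R\|f\|_\pi^2$ for all $\phi$. Since $c\pi^2/(\gamma-c\pi)\le c\pi/(r-c)$, we have $c^*\ge r/(1+R)$, with equality when $\gamma=\pi$. By Jensen's inequality and (\ref{eq:gap}),
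$$
\int\sigma_\phi^2\pi\,d\nu\le\|\phi\|_\pi^2-\|K\phi\|_\pi^2=2\langle\phi,f\rangle_\pi-\|f\|_\pi^2\le\frac{1+\rho}{1-\rho}\|f\|_\pi^2 .
$$
This gives the general lower bound. In the exchangeable case $K$ is self-adjoint, and $\rho$ is the top of its spectrum on centered functions. Moreover
$$
\int\sigma_\phi^2\pi\,d\nu=\E(\xi_W\phi)^2-\|K\phi\|_\pi^2=m^{-1}\langle\phi,(I-K)(I+mK)\phi\rangle_\pi .
$$
The function $(1+mx)/(1-x)$ is increasing, so the spectral theorem gives $R=(1+m\rho)/\{m(1-\rho)\}$. $\Box$

\medskip\noindent{\bf Proof of (\ref{eq:rho}):} Let $\psi(T)=\E\{\phi(Y)|T\}$, which is constant for $T>\tau$. Then $\Cov\{\phi(Y),\phi(Y')\}=\Var\,\E(\psi|\omega)$ and $\Var\psi\le\Var\phi$. Let $S$ and $\mu$ be the marginal survival and hazard functions, and let $S_\omega=e^{-\omega\Lambda_0}$. We can write $\psi-\E\psi$ as the integral over $[0,\tau]$ of some function $g$ against the marginal counting process martingale, and then $\Var\psi=\int_0^\tau g^2S\mu\,dt$ (Efron and Johnstone, 1990). Hence $\E(\psi|\omega)-\E\psi=\int_0^\tau gS_\omega(\omega\lambda_0-\mu)\,dt$. By the Cauchy--Schwarz inequality and $S_\omega^2\le S_\omega$,
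$$
\rho\le\int_0^\tau\frac{\E\{S_\omega(\omega\lambda_0-\mu)^2\}}{S\mu}\,dt
=\int_0^\tau\frac{\Var(\omega|T>t)}{\E(\omega|T>t)}\,\lambda_0(t)\,dt .
$$
The last integrand is $-(d/dt)\log\E(\omega|T>t)$. $\Box$

\subsection{Restricted sampling: proof of Theorem 3}
We again analyze the ideal run. Fix $A<s_1$. Let $U$ and $U'$ be $T$ and $T'$ with values above $A$ replaced by $\infty$, and let $F_A$ be the law of $U$ given $T>s_0$.

\medskip\noindent\underline{Step I: removing the censoring}

Request records at the outcome of state $u$ one after another, keeping a current age $t$ that starts at zero. Ignore a record with $X'\le t$. If $X'>A$, return $\infty$. If $t<X'\le A$, return $X'$ when $\delta'=1$, and set $t=X'$ when $\delta'=0$. By R2, each request ends this loop with probability at least $b$.

Let $\mu_t$ be the law of $U'$ given $U=u$ and $T'>t$. By independence of the censoring, the value $U'$ underlying a record that is not ignored has law $\mu_t$. If that record is censored at $X'\le A$, then $U'$ has conditional law $\mu_{X'}$. Thus the process that equals $\mu_t$ before the loop ends, and the point mass at the returned value afterwards, is a bounded martingale. The returned value therefore has law $\mu_0$, which is the law of $U'$ given $U=u$.

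\medskip\noindent\underline{Step II: an exact draw from $F_A$}

Let $K_A$ be the kernel of one move. For $B\subset(s_0,A]\cup\{\infty\}$, R1 gives
$$
\Pr(U>s_0,U'\in B)+\Pr(U\in B,U'\le s_0)=\Pr(U\in B),
$$
so $F_AK_A=F_A$. Also $K_A(u,\{\infty\})\ge b$. With $b'=b/2$, write $K_A=b'\delta_\infty+(1-b')\tilde K$, where $\delta_\infty$ is the point mass at $\infty$. Iterating the stationarity equation gives
\begin{equation}\label{eq:geom}
F_A=\sum_{j\ge0}b'(1-b')^j\,\delta_\infty\tilde K^j .
\end{equation}
So it suffices to run $\tilde K$ from $\infty$ for a geometric number of steps, as in Lee et al.\ (2014).

Let $z(u)\le1-b$ be the probability that a move from $u$ ends at a finite state. To simulate $\tilde K(u,\cdot)$, make independent trial moves from $u$. Call a trial heads if it ends at a finite state and an auxiliary coin with probability $1/(2-b)$ succeeds. Heads has probability $z(u)/(2-b)\le(1-b)/(2-b)<1/2$. Applied to these trials, F2 outputs heads with probability $z(u)/(1-b')$. In that case go to the end point of the first trial that was heads, and otherwise go to $\infty$. Such a trial exists almost surely, since the algorithm never outputs heads when its input probability is zero. Given the sequence of heads and tails, its end point has law $K_A(u,\cdot)$ conditioned to be finite. The step therefore has law $\tilde K(u,\cdot)$. By (\ref{eq:geom}), each reported pair has exactly the law $P$, and the $N$ pairs are independent.

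\medskip\noindent\underline{Step III: counting the requests}

Consider the requests made for one output family. The number of steps, the number of trials per step and the number of requests per trial all have uniform exponential tails. So the total exceeds $C\log^3n$ with probability at most $n^{-2}$.

By (\ref{eq:geom}), the expected number of visits to a set $B$, including the final state, is $F_A(B)/b'$. Each visit to $u$ causes at most $C$ requests on average, all at the outcome of $u$. By R3, the expected number of case requests in a slot $S$ is at most $CL\,G_1(S)$. All control requests are at the age $A\sim G_0$, so their expected number in a slot $S$ is at most $C\,G_0(S)$.

Choose $c$ so small that $N\le n_0$ and the expected total in each slot is at most $n_dG_d(S)/4$. Truncate each family's contribution at $C\log^3n$. By Chernoff's bound, the truncated total exceeds $n_dG_d(S)/2$ with probability at most $\exp(-\log^2n/C)$. Lemma 1 applies with $\eta=1/2$ and $\epsilon_n=O(n^{-1})$, and Theorem 3 follows. $\Box$

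\subsection{The smoothness threshold: proof of Theorem 4}
Choose $\eta>0$ with $(1+\eta)\alpha<1/2$ and an even integer $k\asymp n^{1+\eta}$. Put $\Delta=\Delta_0k^{-\alpha}$ for a small constant $\Delta_0$, so that $N\Delta/\sqrt N\to\infty$. Let $\phi$ and $\psi$ be the cosine and sine functions rescaled to period one. Cut $[0,1]$ into $k$ equal cells and attach signs $u_j,v_j\in\{-1,1\}$ to cell $j$.

The record is $(Z,T')$. Here $Z\in\{-1,1\}$ is a covariate of the proband, and $T'\sim F$ is uncensored and independent of $(T,Z)$. For $x$ in cell $j$, let the density of $F$ and the covariate mean be
$$
f(x)=\{2+u_j\phi(kx)\}/4,\qquad \E(Z|T=x)=\Delta v_j\psi(kx).
$$
The remaining mass $1/2$ of $F$ is placed at age 2, with $\E(Z|T=2)=0$. Conditions R1--R3 hold. The function $\E(Z|T=x)$ is continuous and has $\alpha$-H\"older constant $O(\Delta_0)$. Its product with $f$ integrates to zero over each cell. So $\E(Z|T>x)$ is $O(\Delta/k)$ and has Lipschitz constant $O(\Delta)$. Thus R4 holds if $\Delta_0$ is small.

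Given $N$ families, consider each cell $j\le k/2$ that contains a case, and take the first such case, with age $x$ and covariate $Z$. Let $\mathcal S$ be the sum of $u_jv_j\phi(kx)\psi(kx)Z$ over these cells.

In a cohort, each family is a case with age at most $1/2$ with probability at least $1/8$, and the expected number of pairs sharing a cell is $O(N^2/k)=o(N)$. So $\mathcal S$ has at least $N/10$ terms with probability tending to one. Cases have age density proportional to $f(x)(1-x)$, and over one period $\int\phi\psi^2=0$ and $\int\phi^2\psi^2=1/8$. Given the cells of all the cases, the terms are therefore independent and bounded, with means $\Delta\{1/16+O(1/k)\}$. Hence $\Pr(\mathcal S>N\Delta/200)\to1$, uniformly in the signs.

Now give the signs independent uniform priors and consider any conversion. Replacing the controls' covariates by fair coins changes the law of the study by $O(n\Delta/k)=o(1)$. After this change the likelihood factorizes, so all the signs are independent given the data. They remain so given the output as well. The posterior mean of $u_j$ is zero unless some relative has onset in cell $j$. The posterior mean of $v_j$ is, in absolute value, at most $C\Delta$ times the number of case probands in cell $j$. The relatives' onset ages are independent of the probands' ages, so
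$$
\E\sum_j\big|\E(u_jv_j\,|\,{\rm data})\big|\le Ck\cdot\frac nk\cdot\frac{n\Delta}k=o(N\Delta).
$$
Given the data and the output, the absolute mean of $\mathcal S$ is at most the sum on the left, and its variance is at most $N$. Thus $\mathcal S=o_P(N\Delta)$. For some choice of signs, the event $\{\mathcal S>N\Delta/200\}$ then has probability tending to zero under the conversion and to one under the cohort. $\Box$

\section{References}
\begin{description}
\item Asmussen, S., Glynn, P. W. and Thorisson, H. (1992). Stationarity detection in the initial transient problem. {\em ACM Transactions on Modeling and Computer Simulation} {\bf 2}, 130-157.
\item Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. {\em Annals of Statistics} {\bf 52}, 2767-2790.
\item Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. {\em Annals of Statistics} {\bf 26}, 279-287.
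\item Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. {\em Annals of Statistics} {\bf 30}, 708-730.
\item Chatterjee, N., Kalaylioglu, Z., Shih, J. H. and Gail, M. H. (2006). Case-control and case-only designs with genotype and family history data: estimating relative risk, residual familial aggregation, and cumulative risk. {\em Biometrics} {\bf 62}, 36-48.
\item Efron, B. (1967). The two sample problem with censored data. {\em Proceedings of the Fifth Berkeley Symposium} {\bf 4}, 831-853.
\item Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. {\em Annals of Statistics} {\bf 18}, 38-62.
\item Gorfine, M., Bordo, N. and Hsu, L. (2017). A fully nonparametric estimator of the marginal survival function based on case-control clustered age-at-onset data. {\em Biostatistics} {\bf 18}, 76-90.
\item Gorfine, M., Zucker, D. M. and Hsu, L. (2006). Prospective survival analysis with a general semiparametric shared frailty model: a pseudo full likelihood approach. {\em Biometrika} {\bf 93}, 735-741.
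\item Gorfine, M., Zucker, D. M. and Hsu, L. (2009). Case-control survival analysis with a general semiparametric shared frailty model: a pseudo full likelihood approach. {\em Annals of Statistics} {\bf 37}, 1489-1517. arXiv:math/0703300.
\item Hopper, J. L. (2003). Commentary: Case-control-family design: a paradigm for future epidemiology research? {\em International Journal of Epidemiology} {\bf 32}, 48-50.
\item Hsu, L., Chen, L., Gorfine, M. and Malone, K. (2004). Semiparametric estimation of marginal hazard function from case-control family studies. {\em Biometrics} {\bf 60}, 936-944.
\item Javaras, K. N., Laird, N. M., Hudson, J. I. and Ripley, B. D. (2010). Estimating disease prevalence using relatives of case and control probands. {\em Biometrics} {\bf 66}, 214-221.
\item Le Cam, L. (1986). {\em Asymptotic Methods in Statistical Decision Theory}. New York: Springer.
\item Lee, A., Doucet, A. and {\L}atuszy\'nski, K. (2014). Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770.
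\item Murdoch, D. J. and Green, P. J. (1998). Exact sampling from a continuous state space. {\em Scandinavian Journal of Statistics} {\bf 25}, 483-502.
\item Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. {\em Annals of Applied Probability} {\bf 15}, 93-115.
\item Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. {\em Annals of Statistics} {\bf 24}, 2399-2430.
\item Ouimet, F. (2021). A precise local limit theorem for the multinomial distribution and some applications. {\em Journal of Statistical Planning and Inference} {\bf 215}, 218-233.
\item Parner, E. (1998). Asymptotic theory for the correlated gamma-frailty model. {\em Annals of Statistics} {\bf 26}, 183-214.
\item Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. {\em Biometrika} {\bf 66}, 403-411.
\item Salganik, M. J. and Heckathorn, D. D. (2004). Sampling and estimation in hidden populations using respondent-driven sampling. {\em Sociological Methodology} {\bf 34}, 193-240.
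\item Shih, J. H. and Chatterjee, N. (2002). Analysis of survival data from case-control family studies. {\em Biometrics} {\bf 58}, 502-509.
\item Spiekerman, C. F. and Lin, D. Y. (1998). Marginal regression models for multivariate failure time data. {\em Journal of the American Statistical Association} {\bf 93}, 1164-1175.
\item Zucker, D. M. and Gorfine, M. (2019). Fully nonparametric estimation of the marginal survival function based on case-control clustered data. {\em Electronic Journal of Statistics} {\bf 13}, 5415-5453. arXiv:1812.00641.
\end{description}

\end{document}
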